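# Waiting for the Right Cue: Worst-Case Time Exponents of Multi-Token Prediction in Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

In a one-layer linear-attention model with frozen readouts, multi-token prediction (MTP) is known to select, in the limit, the cues that predict both future tokens. We ask how long gradient flow must run before this selection gives correct predictions on recombined contexts. We keep the model's structural assumptions, fix the prefix length and the readout gaps, and allow at most $V^2$ samples over a vocabulary of size $V$. The worst-case time depends on $k$, the maximum number of cues in a prefix that predict only the next token. With equal readout gaps, it is at most polynomial for $k=1$, $\exp(\widetilde\Theta(V^{1/3}))$ for $k=2$, and $\exp(\Theta(V^{1-1/k}))$ for $k\ge3$. In the last case, the known $O(\sqrt{\log t})$ remainder cannot be improved in its exponent without a constant exponential in $V$. For $k\ge3$, making the first head's gap larger by a fixed factor $\nu>1$ lowers the time exponent to exactly $\min\{1/2,(k-1)/(\nu+k-1)\}$. On the datasets that attain our lower bounds, next-token prediction is correct on the test context at every positive time.

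## 1 Introduction

Predicting several future tokens during training can improve a language model's next-token predictions (Gloeckle et al., 2024). Anonymous (2027) explains one way this happens. In their model, a prefix contains one *full cue*, which predicts the next two tokens, and possibly several *near cues*, which predict only the first. They prove that MTP gives full cues scores of order $\log t$ and all other cues scores $O(\sqrt{\log t})$. MTP therefore becomes correct on every recombined context with a single full cue, whereas next-token prediction (NTP) may fail forever.

These statements fix the dataset and let $t\to\infty$. The limiting direction is the same however many near cues there are, so it cannot tell us whether the advantage arrives early or late. We ask:

> *How long can MTP take to predict from the right cue, and what determines this time?*

**Our contributions.** All results concern gradient flow in the model of Anonymous (2027), with bounded prefixes, fixed readout gaps, and at most $V^2$ samples.

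• *Worst-case time exponents.* With equal gaps, one near cue per prefix allows polynomial time. Two near cues give the exponent $1/3$, and $k\ge3$ give $1-1/k$. For $k\ge3$, our bounds on the logarithm of the time match up to a constant factor.

• *Sharpness of the remainder.* For equal gaps and $k\ge3$, the worst-case remainder is $\Theta(\sqrt{V^{1-1/k}\log t})$ on a range of times extending to $\exp(e^{cV})$.

• *Equal gaps are critical.* For $k\ge3$, any fixed excess in the first head's gap lowers the exponent to at most $1/2$. We determine it for every gap ratio above one.

• *A long reversal of the MTP advantage.* On our examples, MTP remains confidently wrong at a tiny training loss, while NTP is right throughout training.

Appendix A compares these results with earlier work.

## 2 Problem Setup

### 2.1 Model and Structural Data Assumptions

We use the second training stage of Anonymous (2027). Each token $x$ has fixed associations $n_1(x),n_2(x)$ in a vocabulary of size $V$. The frozen readout of head $h$ favors $n_h(x)$ by a logit gap $G_h>0$. Write $G=G_2$ and $\nu=G_1/G_2\ge1$. The original protocol has $\nu=1$. Other ratios result from using different first-stage step sizes for the two heads.

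Scores for different queries evolve independently, so we fix one query $q$. Let $w_x$ be $G$ times the attention score of $x$. Up to a common shift, the two heads assign output $a$ on a token set $\mathcal X\ni q$ the logits

$$\nu\sum_{x\in\mathcal X:\,n_1(x)=a}w_x\qquad\text{and}\qquad\sum_{x\in\mathcal X:\,n_2(x)=a}w_x .$$

The structural assumptions of that paper (its Assumption 1) amount to the following.

**Assumption 1.** Each training prefix $\mathcal X_i$ consists of distinct tokens and includes $q$. Exactly one token $f_i$, the full cue, has associations equal to both targets. Every other token is *near*, matching only the first target, or *uninformative*, matching neither. A token has the same role in every prefix containing it. At each head, some output is associated with no token of the prefix.

Let $\mathcal L$ be the cross-entropy summed over samples and heads. MTP follows

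$$\dot w=-\nabla\mathcal L(w),\qquad w(0)=G\mathbf 1 .$$

NTP keeps only the first head's loss. Averaging over samples, or using another constant rate, changes the logarithms of our times by $O(\log V)$.

### 2.2 Recombination Time

Fix $k\ge1$ and $L\ge k+3$. Let $\mathfrak D(V,k)$ be the datasets satisfying Assumption 1 with at most $V^2$ samples, at most $L$ tokens per prefix, and at most $k$ near cues per prefix. Samples may repeat. Write $\mathcal F$ for the set of full cues and $e_{\mathcal F}$ for its indicator vector.

A *recombined context* has at most $L$ distinct tokens, including $q$ and exactly one $f\in\mathcal F$. Its correct next token is $n_1(f)$. Tokens never trained with $q$ keep the score $G$.

**Definition 2.1** (Recombination time). $T(\mathcal D)$ is the infimum of all $T\ge1$ such that, for every $t\ge T$ and every recombined context, MTP's first head gives the correct token probability at least $1/2$. Set $T^*=\sup_{\mathcal D\in\mathfrak D(V,k)}T(\mathcal D)$.

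*Notation.* Positive constants $c,C$ depend only on $k,L,G,\nu$, and $V$ is sufficiently large in terms of these parameters. We write $\Lambda=\log V$ and $p=k-1$.

## 3 Finite-Time MTP Dynamics

### 3.1 Equal Readout Gaps

**Theorem 3.1** (Worst-case recombination time). *Let $\nu=1$. Then*

$$\begin{aligned}
T^*&\le V^C &&\text{if }k=1,\\
cV^{1/3}\le\log T^*&\le CV^{1/3}\log V&&\text{if }k=2,\\
cV^{1-1/k}\le\log T^*&\le CV^{1-1/k}&&\text{if }k\ge3.
\end{aligned}$$

**Theorem 3.2** (Sharp uniform remainder). *Let $\nu=1$ and $k\ge3$. For every dataset in $\mathfrak D(V,k)$ and every $t\ge1$,*

$$\|w(t)-e_{\mathcal F}\log t\|_\infty\le C\sqrt{V\Lambda^2+V^{1-1/k}\log t}.$$

*Conversely, whenever $CV^{1/k}\Lambda^2\le\log t\le e^{cV}$, some dataset in $\mathfrak D(V,k)$ satisfies*

$$\|w(t)-e_{\mathcal F}\log t\|_\infty\ge c\sqrt{V^{1-1/k}\log t}.$$

**Remark 3.3.** Take $\log t=e^{cV}$. A bound $A(V)(\log t)^{1/2-\varepsilon}$ valid for all these datasets and all $t\ge e$ then requires $A(V)\ge e^{c\varepsilon V}$. Thus the exponent in Theorem 3.5 of Anonymous (2027) can be lowered only at an exponential price.

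*Proof sketch.* Late in training, consider near cues with a common second association and total score $S$. The first head pushes them up with relative force $e^{-S}$, and the second pushes them down with relative force $e^S/V$.

*Step 1: Bound the work done by the heads.* Outside the interval $[0,\Lambda/k]$, each full cue adds only $O(V^{-1/k})$ to the squared deviation of the near scores per unit of $\log t$. There are at most $V$ full cues.

*Step 2: Concentrate this work.* For $k\ge3$, a chain of overlapping prefixes multiplies a score by $k-1$ at each link. A constant fraction of the squared deviation then sits on one cue.

*Step 3: Treat two near cues separately.* Here scores can only climb additively. Reaching height $M$ requires passing through the lower levels, at a cost of order $M^3$ up to a logarithm. Appendices C and D give the proofs.

### 3.2 Unequal Readout Gaps

The hard-margin solution is the same for all $\nu\ge1$ (Anonymous, 2027, Remark C.8). The recombination time is not.

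**Theorem 3.4** (A larger first-head gap). *Let $\nu>1$ and $k\ge3$, and set*

$$\omega=\min\Big\{\frac12,\ \frac{k-1}{\nu+k-1}\Big\}.$$

*Then $cV^\omega/\log V\le\log T^*\le CV^\omega\log V$.*

The exponent jumps from $1-1/k$ to $1/2$ as soon as $\nu$ exceeds one. It stays there until $\nu=k-1$ and then decreases to zero. The reason for the jump is that the first head's force becomes negligible after polynomial time. Only the deviation created early in training remains to be overcome.

## 4 Comparison with Next-Token Prediction

One family of datasets gives all our lower bounds.

**Example 4.1** (A chain of near cues). Let $k\ge2$, $m=\lfloor V/2\rfloor$, and $1\le d\le cV$. Use seven distinct outputs and the following tokens.

| Tokens | $(n_1,n_2)$ | Role |
|---|---|---|
| $f_1,\dots,f_m$ | $(\mathtt A,\mathtt B)$ | full |
| $f_\star$ | $(\mathtt A',\mathtt B')$ | full |
| $y_j$ for $1\le j\le d$ | $(\mathtt A,\mathtt C)$ | near |
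| $z_{j,a}$ for $0\le j\le d$, $1\le a\le p$ | $(\mathtt A,\mathtt C)$ | near |
| $u_{j,a}$ for $0\le j\le d$, $1\le a\le p$ | $(\mathtt A',\mathtt C)$ | uninformative |
| $q$ | $(\mathtt D,\mathtt E)$ | uninformative |

*Training contexts.* We use two kinds of template.

- The *floors* are $\{z_{0,a},u_{0,a}\}$ at level $0$ and $\{y_j,z_{j,a},u_{j,a}\}$ at level $j\ge1$.
- The *cap* at level $j\ge1$ is $\{z_{j-1,1},\dots,z_{j-1,p},y_j\}$.

A level-$j$ template has multiplicity $\mu_j$, where $\mu_j=1$ if $k=2$ and $\mu_j=\lceil d/(j+1)^2\rceil$ otherwise. Counting multiplicities, there are $J\le4kd$ templates, and $\mu_d=1$.

For every template copy and every $l\le m$, form a sample by adding $f_l$ and $q$, with targets $(\mathtt A,\mathtt B)$. Add $4m$ copies of $\{f_\star,q\}$ with targets $(\mathtt A',\mathtt B')$. The resulting dataset $\mathcal D_d$ lies in $\mathfrak D(V,k)$.

*Recombined test.* Put $z=z_{d,1}$ and $u=u_{d,1}$. The test context is $\{z,u,f_\star,q\}$, and its correct next token is $\mathtt A'$.

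**Theorem 4.2** (NTP is right while MTP is wrong). *Suppose $\nu=1$ and $k\ge2$, or $\nu>1$ and $k\ge3$. There are $d$ and $T$, with $\log T$ at least the corresponding lower bound in Theorem 3.1 or 3.4, such that the following hold for $\mathcal D_d$ and its test context.*

1. *Throughout $[\sqrt T,T]$, MTP gives $\mathtt A'$ probability at most $1/T$, although its training loss is at most $T^{-1/3}$.*
2. *NTP ranks $\mathtt A'$ strictly first at every $t>0$. For $t\ge1$, it gives $\mathtt A'$ probability at least $1-C(V^2t)^{-1/4}$.*

A time-varying learning rate traverses the same path. It can shorten the clock time, but MTP will still be wrong at the loss stated in part 1.

## 5 Conclusion

In this model, the worst-case arrival time of the MTP advantage depends on two quantities that do not affect the max-margin solution: the number of near cues per prefix and the ratio of the readout gaps. For $k\ge3$, equal gaps give the largest exponent among all $\nu\ge1$.

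Our examples are constructed, and we make no claim about typical text or softmax attention. Logarithmic factors remain in the case $k=2$ and in Theorem 3.4. We have not determined the exponent for $k=2$ with $\nu>1$.

## References

R. Anderson, L. Lovász, P. Shor, J. Spencer, É. Tardos, and S. Winograd. Disks, balls, and walls: Analysis of a combinatorial game. *American Mathematical Monthly*, 1989.

Anonymous. Learning what to attend to: Training dynamics of multi-token prediction. Submitted to ICLR, 2027.

H. Bao. Non-asymptotic implicit bias of logistic regression at early-stage gradient descent dynamics. arXiv:2608.04382, 2026.

F. Gloeckle, B. Youbi Idrissi, B. Rozière, D. Lopez-Paz, and G. Synnaeve. Better & faster large language models via multi-token prediction. *ICML*, 2024.

J. Huang, Z. Zhou, R. Xia, B. Mirzasoleiman, W. Su, and W. Huang. How transformers learn to plan via multi-token prediction. arXiv:2604.11912, 2026.

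R. Huang, Y. Liang, and J. Yang. Non-asymptotic convergence of training transformers for next-token prediction. *NeurIPS*, 2024.

Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

I. Mukherjee, C. Rudin, and R. Schapire. The rate of convergence of AdaBoost. arXiv:1106.6024, 2011.

V. Nagarajan, A. Andreassen, and B. Neyshabur. Understanding the failure modes of out-of-distribution generalization. *ICLR*, 2021.

M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick. Maximum overhang. *American Mathematical Monthly*, 2009.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

## A Related Work

**Multi-token prediction.** The model, cue roles, and recombination test are due to Anonymous (2027), who adapts the two-stage protocol of Huang et al. (2024). That paper proves limits for a fixed dataset and gives no lower bound on the time. Huang et al. (2026) study a different benefit of MTP, in planning tasks.

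**Rates of implicit bias.** For binary separable data, Soudry et al. (2018) prove an $O(\log\log t)$ remainder with data-dependent constants. This does not conflict with Theorem 3.2, where the dataset is chosen for the time $t$. Ji & Telgarsky (2018) give directional bounds in terms of the margin and sample size, and Bao (2026) studies early weak alignment. Nagarajan et al. (2021) show that a spurious weight can decay as slowly as $1/\log t$ relative to the invariant weight. Slow max-margin convergence is therefore familiar. What is new here is the worst-case time under the cue assumptions, with matching exponents that depend on $k$ and $\nu$.

**Borrowed ideas.** Comparison with a fixed vector by convexity is standard, and appears in both Ji & Telgarsky (2018) and Anonymous (2027). Mukherjee et al. (2011) construct data with entries in $\{-1,0,1\}$ whose near-optimal solutions are exponentially large. Our chain realizes this kind of amplification through the opposition of the two heads. The cubic cost in the case $k=2$ is inspired by chip-firing on a line (Anderson et al., 1989) and the overhang problem (Paterson et al., 2009). We prove the version we need directly.

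## B Shared Estimates

Let $\pi_i^{(h)}$ be the output distribution of head $h$ on sample $i$. Let $\alpha_i$ and $\beta_i$ be the error probabilities of heads 1 and 2. Write $\mathcal C_i$ for the near cues of the sample, $\mathcal C_{i,a}=\{x\in\mathcal C_i:n_2(x)=a\}$, and $w(S)=\sum_{x\in S}w_x$. For a full cue $f$, a near cue $x$, and an uninformative cue $u$,

$$\begin{aligned}
\dot w_f&=\sum_{i:f_i=f}(\nu\alpha_i+\beta_i),\\
\dot w_x&=\sum_{i:x\in\mathcal C_i}\big(\nu\alpha_i-\pi_i^{(2)}(n_2(x))\big),\\
\dot w_u&=-\sum_{i:u\in\mathcal X_i}\big(\nu\pi_i^{(1)}(n_1(u))+\pi_i^{(2)}(n_2(u))\big).
\end{aligned}\tag{1}$$

Thus $w_f\ge G\ge w_u$. Each head has at least $V/2$ wrong outputs with logit zero. Put $b_i=V/(V+e^{w_{f_i}})$, and note that $e^{-w_{f_i}}\le2b_i$. For every wrong output $a$ of head 2,

$$\alpha_i\le CVe^{-\nu w_{f_i}-\nu w(\mathcal C_i)},\qquad \beta_i\ge\frac{b_i}2,\qquad \pi_i^{(2)}(a)\le\frac{Cb_i}{V}e^{w(\mathcal C_{i,a})}.\tag{2}$$

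Set $\tau=\log(V^3(1+t))$. Let $M(t)$ be the largest absolute score of a near cue during $[0,t]$, or zero if there is none. Let $R(t)$ be the same maximum over all non-full cues.

**Lemma B.1** (Basic bounds). *For $t>0$:*

1. *$\|w(t)\|\le C\sqrt V\tau$ and $\mathcal L(w(t))\le CV\tau^2/t$.*
2. *$w_f(t)\ge\log(t/4)$ for every full cue $f$.*
3. *$\sum_i\int_0^tb_i\le CV\tau$ and $\sum_i\int_0^tb_i\mathbb 1\{w_{f_i}\le\Lambda\}\le2V\Lambda$.*
4. *$R(t)\le C(M(t)+\log(V\tau))$.*

*Proof.* Fix $t$ and let $\tilde w=w(0)+\tau(t) e_{\mathcal F}$, so that $\mathcal L(\tilde w)\le CV^3e^{-\tau}$. Convexity gives $\frac{d}{ds}\frac12\|w-\tilde w\|^2\le\mathcal L(\tilde w)-\mathcal L(w)$. The loss decreases, so integration yields

$$\|w(t)-\tilde w\|^2+2t\,\mathcal L(w(t))\le V\tau^2+C.$$

This proves part 1.

By (1) and (2), $\dot w_f\ge\frac12\sum_{i:f_i=f}b_i$. Hence $w_f+e^{w_f}/V\ge t/2$, which proves part 2. Integrating the same inequality and summing over $f$ proves part 3, because $\sum_fw_f\le\sqrt V\|w\|$.

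For an uninformative cue $u\in\mathcal X_i$, both probabilities $\pi_i^{(h)}(n_h(u))$ are at most $Ce^{w_u+CM(t)}b_i/V$ during $[0,t]$. Therefore

$$\frac{d}{ds}e^{-w_u}\le \frac{Ce^{CM(t)}}{V}\sum_ib_i .$$

Part 3 gives $e^{-w_u}\le1+Ce^{CM(t)}\tau$, which proves part 4. □

## C Proofs of the Upper Bounds

### C.1 Work Done on Near Cues

For $\delta\ge G$, define

$$E_\delta=\frac12\sum_{x\text{ near}}\operatorname{dist}(w_x,[0,\delta])^2$$

and

$$P_\delta=\sum_i\Big[\nu\alpha_i\big(w(\mathcal C_i)-\delta\big)_++\sum_{a:\,\mathcal C_{i,a}\ne\varnothing}\pi_i^{(2)}(a)\big(p\delta-w(\mathcal C_{i,a})\big)_+\Big].$$

By (2) and $De^{-D}\le1$, the first term and the inner sum for sample $i$ are at most, respectively,

$$CVe^{-\nu w_{f_i}-\nu\delta}\qquad\text{and}\qquad Cb_ie^{p\delta}/V.\tag{3}$$

**Lemma C.1** (Work bound). *We have $E_\delta(t)\le\int_0^tP_\delta$. If $\nu=1$, $k\ge2$, and $\delta=\Lambda/k$, then*

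$$\int_0^tP_\delta\le C(V\Lambda^2+V^{1-1/k}\tau).$$

*Proof.* Let $\bar w_x$ be the projection of $w_x$ onto $[0,\delta]$, and let $\Delta=w-\bar w$. By (1),

$$\dot E_\delta=\sum_i\Big[\nu\alpha_i\Delta(\mathcal C_i)-\sum_a\pi_i^{(2)}(a)\Delta(\mathcal C_{i,a})\Big].\tag{4}$$

If $\Delta(\mathcal C_i)>0$, some projection in $\mathcal C_i$ equals $\delta$, so $\Delta(\mathcal C_i)\le w(\mathcal C_i)-\delta$. If $\Delta(\mathcal C_{i,a})<0$, some projection in $\mathcal C_{i,a}$ equals zero, so $-\Delta(\mathcal C_{i,a})\le p\delta-w(\mathcal C_{i,a})$. Thus $\dot E_\delta\le P_\delta$, and $E_\delta(0)=0$.

Now let $\nu=1$ and $\delta=\Lambda/k$. The second bound in (3) is $Cb_iV^{-1/k}$. When $w_{f_i}>\Lambda$, we have $Ve^{-w_{f_i}}\le2b_i$, so the first bound has the same form. When $w_{f_i}\le\Lambda$, we have $b_i\ge1/2$, and the first term is at most

$$\sup_{D\ge0}D\min\{1,CVe^{-D}\}\le C\Lambda b_i.$$

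Apply Lemma B.1(3). □

### C.2 At Most Two Near Cues

**Lemma C.2** (Cubic cost of height). *Let $\nu=1$. If $k=1$, then $M(t)\le C\log(V\tau)$. If $k=2$, then*

$$M(t)^3\le C(V\Lambda^2+V^{1/2}\tau)\log(V\tau).$$

*Proof.* In both cases, use $P_\delta$ with $k=2$ and $\delta=\Lambda/2$. Put $v_x=w_x-\delta/2$. For $\lambda\ge\delta/2$, define

$$H(\lambda,s)=\sum_{x\text{ near}}(|v_x(s)|-\lambda)_+,\qquad H^*(\lambda)=\max_{s\le t}H(\lambda,s).$$

Then $H(\lambda,0)=0$. Let $\sigma_\lambda(v)=\operatorname{sgn}(v)\mathbb 1\{|v|>\lambda\}$. For almost every $s$, the derivative $\partial_sH$ is given by (4) with $\Delta_x$ replaced by $\sigma_\lambda(v_x)$.

*Step 1: Bound the area under $H^*$.* Each term of this derivative involves a set $S$ of one or two cues. Pad a singleton with the value $-\delta/2$, on which $\sigma_\lambda$ vanishes. The resulting pair satisfies $v+v'=w(S)-\delta$.

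The function $\sigma_\lambda$ is odd and nondecreasing. So $\sigma_\lambda(v)+\sigma_\lambda(v')$ is zero or has the sign of $v+v'$. Its integral over $\lambda\ge0$ is $v+v'$. Integrating the positive terms over $s$ and $\lambda$ therefore gives

$$\int_{\delta/2}^\infty H^*(\lambda)\,d\lambda\le\int_0^tP_\delta.\tag{5}$$

*Step 2: Locate the terms that raise $H$.* Let $g=C\log(V\tau)\ge\max\{\delta,4\}$, with $C$ large. By (2) and Lemma B.1(3), the positive terms with $|v+v'|>g$ contribute at most $CV^2\tau e^{-g}\le1$ over $[0,t]$.

If $k=1$ and $\lambda=g+\delta$, every positive term is of this kind. Then $H^*(g+\delta)\le1$, which proves the first claim.

Any other positive term involves a near cue with $|v_x|\in[\lambda,\lambda+g]$. To see this, suppose $|v|\ge|v'|$, so that $|v|>\lambda$. If $|v'|\le\lambda$, then $|v|\le\lambda+g$. Otherwise $v$ and $v'$ have the same sign, and $|v|\le g$.

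*Step 3: Show that $H^*$ is uniformly convex at scale $g$.* Suppose $H^*(\lambda)>1$ and $\lambda-2g\ge\delta/2$. By Step 2, some cue has $|v_x|\in[\lambda,\lambda+g]$ at or before a time when $H(\lambda,\cdot)$ attains its maximum. At the last such time $s$, we have $H(\lambda,s)\ge H^*(\lambda)-1$. Moreover,

$$H(\lambda-2g,s)-2H(\lambda,s)+H(\lambda+2g,s)=\sum_x\big(2g-\big||v_x(s)|-\lambda\big|\big)_+\ge g.$$

Consequently,

$$H^*(\lambda-2g)-2H^*(\lambda)+H^*(\lambda+2g)\ge g-2\ge g/2.\tag{6}$$

Let $M'=\max_{s\le t,\,x}|v_x(s)|$. We may assume $M'\ge16g$. Set $h_j=H^*(M'-2gj)$ and $j_0=\lfloor M'/4g\rfloor$. Then $h_0=0$ and $h_j\ge2g$ for $1\le j\le j_0$. Summing (6) twice gives $h_{j_0}\ge gj_0^2/4\ge M'^2/(256g)$.

Since $H^*$ is nonincreasing, this lower bound holds throughout $[\delta/2,M'/2]$, an interval of length at least $M'/4$. By (5), $M'^3\le1024g\int_0^tP_\delta$. Lemma C.1 completes the proof. □

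### C.3 A Larger First-Head Gap

**Lemma C.3.** *If $\nu>1$ and $k\ge3$, then $M(t)\le C(V^\omega\Lambda+\sqrt\tau)$.*

*Proof.* Let $\delta=2\Lambda/(\nu+p)$ and $t_0=V^{C_0}$, with $C_0$ chosen below. We first show that $E_\delta\le CV^{2\omega}\Lambda^2$ up to time $t_0$. If $\omega=1/2$, this follows from Lemma B.1(1). Otherwise $\omega=p/(\nu+p)$, and both bounds in (3) are at most $CV^{2\omega-1}b_i$. The claim then follows from Lemmas C.1 and B.1(3).

After time $t_0$, measure distance to the larger interval $[-p\delta,\delta]$. This does not increase the energy, and (4) holds with the new projection.

If $\Delta(\mathcal C_i)>0$, then $w(\mathcal C_i)\ge\Delta(\mathcal C_i)-p^2\delta$. By (2) and Lemma B.1(2), the first-head terms at time $s$ total at most $V^Cs^{-\nu}$, where $C$ does not depend on $C_0$. Choose $C_0$ so that their integral over $s\ge t_0$ is at most one.

If $\Delta(\mathcal C_{i,a})<0$, one projection equals $-p\delta$ and there are at most $p$ others, each at most $\delta$. Hence $w(\mathcal C_{i,a})\le\Delta(\mathcal C_{i,a})$, and the corresponding term is at most $Cb_i/V$. These terms integrate to at most $C\tau$.

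The energy is thus at most $C(V^{2\omega}\Lambda^2+\tau)$. □

### C.4 From Scores to Predictions

*Proof of the upper bounds in Theorems 3.1, 3.2, and 3.4.* Lemmas C.1–C.3 and B.1(4) give $R(t)\le C\rho(t)$, with $\rho$ as follows.

| Regime | $\rho(t)$ | $\log t\ge C\rho(t)$ once $\log t$ exceeds a large constant times |
|---|---|---|
| $\nu=1,\ k=1$ | $\log(V\tau)$ | $\Lambda$ |
| $\nu=1,\ k=2$ | $\big((V\Lambda^2+V^{1/2}\tau)\log(V\tau)\big)^{1/3}$ | $V^{1/3}\Lambda$ |
| $\nu=1,\ k\ge3$ | $(V\Lambda^2+V^{1-1/k}\tau)^{1/2}$ | $V^{1-1/k}$ |
| $\nu>1,\ k\ge3$ | $V^\omega\Lambda+\sqrt\tau$ | $V^\omega\Lambda$ |

Every first-head margin on a recombined context is at least $\nu\big(\log(t/4)-L\max\{R(t),G\}\big)$. Since $\rho\ge c\Lambda$, this exceeds $\Lambda$ whenever $\log t\ge C\rho(t)$. The correct token then has probability at least $1/2$. The last column gives the claimed bounds on $T^*$.

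For Theorem 3.2, it remains to bound the full cues. During $[0,t]$, both $\alpha_i$ and $\beta_i$ are at most $Ve^{LR(t)-w_{f_i}}$. Thus $e^{w_f(t)}\le e^G+2V^3te^{LR(t)}$. Together with Lemma B.1(2), this gives $|w_f-\log t|\le C\rho(t)$ for $t\ge1$. □

## D Proofs of the Lower Bounds

Throughout this appendix the dataset is $\mathcal D_d$, and $w_\star=w_{f_\star}$.

### D.1 Predictions on the Test Context

**Lemma D.1** (A large score leaves a lasting error). *Suppose $w_z(s)\ge K$ under MTP. For every $t\ge\max\{s,1\}$, we have $w_z(t)-w_u(t)\ge K-G$, and the test probability of $\mathtt A'$ is at most $V^3te^{-K}$.*

*Proof.* The tokens $z$ and $u$ occur in the same samples and share their second association. The second-head terms in (1) therefore cancel in $\dot w_z-\dot w_u$, and the remaining terms are positive. Since $w_u\le G$, the first claim follows.

Also $\dot w_\star\le CV^2e^{-w_\star}$, so $e^{w_\star}\le CV^2t$ for $t\ge1$. The test logits of $\mathtt A'$ and $\mathtt A$ are $\nu(w_\star+w_u)$ and $\nu w_z$. The probability of $\mathtt A'$ is thus at most $\min\{1,V^3te^{-K}\}^\nu$. □

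**Lemma D.2** (NTP is always correct). *Part 2 of Theorem 4.2 holds for every $d$.*

*Proof.* Rescaling scores by $\nu$ and time by $\nu^2$ reduces NTP to the case $\nu=1$, with $G$ replaced by $G_1$. Full and near scores increase, and uninformative scores decrease. Put $V_1=V-2+e^{w_q}$. Then

$$\dot w_\star=\frac{4mV_1}{V_1+e^{w_\star}}.$$

Exactly $m$ samples contain $z$, and each also contains $y_d$. Hence $w_{y_d}\ge w_z$. In these samples, the exponentiated wrong logits sum to a number between $V/2$ and $2V_1$. Therefore $v=2w_z-G$ satisfies

$$\dot v\le\frac{4mV_1}{V_1+e^v},\qquad v(0)=G.$$

Scalar comparison gives $w_z\le(w_\star+G)/2$. Moreover $-\dot w_u\le(2e^G/V)\dot w_z\le\dot w_z/2$, so $w_u\ge G-(w_\star-G)/4$.

The correct test logit is thus at least $(3w_\star+5G)/4$. The logit of $\mathtt A$ is at most $(w_\star+G)/2$, and all others are at most $G$. So $\mathtt A'$ ranks strictly first, and the error probability is at most $e^{-w_\star/4}+2Ve^{-3w_\star/4}$.

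Finally, $V_1\ge V/2$ implies $w_\star+2e^{w_\star}/V\ge4mt$. For $t\ge1$ this gives $e^{w_\star}\ge cV^2t$, and the error bound follows. □

### D.2 Reduction to the Chain

Under MTP, symmetry gives $f_1,\dots,f_m$ a common score $f(t)$. Let $r$ collect the scores of the tokens $y_j,z_{j,a},u_{j,a}$. For a template, let $S$ be the sum of its near scores. Let $U$ be the score of its uninformative cue, with $U=0$ for a cap.

Write $\operatorname{sp}(x)=\log(1+e^x)$ and $Z=V-3+e^{w_q}$. The loss of a sample built from this template is exactly

$$\operatorname{sp}(a_1-\nu S)+\operatorname{sp}(S+U-a_2)+\log(1+Ze^{-f}),$$

where, for $U\le G$,

$$\begin{aligned}
a_1&=\log(V-3+e^{\nu w_q}+e^{\nu U})-\nu f=\Lambda-\nu f+O(1/V),\\
a_2&=\log(e^f+Z)=\log(e^f+V)+O(1/V).
\end{aligned}\tag{7}$$

Call the first two terms of the loss the *cost* of the template. Let $\mathcal E(r,s)$ be the total cost of all $J$ template copies, using the values of $f$ and $w_q$ at time $s$. It is convex in $r$, and $\dot r=-m\nabla_r\mathcal E$. Hence, for every fixed $r^\circ$,

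$$\int_{t_0}^t\mathcal E(r(s),s)\,ds\le\int_{t_0}^t\mathcal E(r^\circ,s)\,ds+\frac{\|r(t_0)-r^\circ\|^2}{2m}.\tag{8}$$

### D.3 Three or More Near Cues

**Lemma D.3** (Amplification). *Let $k\ge3$, and let $\xi<\xi'\le p\xi$ be fixed positive multiples of $\Lambda$. Suppose that on $[t_0,t]$, for all $U\le G$, both $e^{a_1-\nu\xi}$ and $e^{\xi'-a_2}$ lie within constant factors of a continuous function $\kappa(s)\in(0,1]$. Then there is an $r^\circ$ with*

$$\mathcal E(r^\circ,s)\le J\kappa(s),\qquad\|r^\circ\|\le C\big(p^d(1+p\xi-\xi')+\sqrt d\,\Lambda\big),$$

*and with the following property. If*

$$mJ\int_{t_0}^t\kappa\ge C\|r(t_0)-r^\circ\|^2,\tag{9}$$

*then $w_z\ge p^d$ at some time in $[t_0,t]$.*

*Proof.* Fix a large constant $\theta$. The numbered constants below do not depend on $\theta$ or $d$.

Define $r^\circ$ by giving every $u_{j,a}$ score zero, every floor the sum $\xi+\theta$, and every cap the sum $\xi'-\theta$. The score of $z_{j,a}$ is then $\xi+\zeta_j^\circ$, where

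$$\zeta^\circ_0=\theta,\qquad\zeta_j^\circ=p\zeta^\circ_{j-1}+2\theta+p\xi-\xi',$$

and the score of $y_j$ is $\theta-\zeta_j^\circ$. Since $p\ge2$, the norm bound follows.

Because $\xi'-\xi\to\infty$ with $V$, every template costs at most $\epsilon\kappa$ at $r^\circ$, where $\epsilon=C_1e^{-\theta}\le1$. Take $C=1/\epsilon$ in (9). By (8), there is a time $s$ with $\mathcal E(r(s),s)\le2\epsilon J\kappa(s)$.

At this time, each level-$j$ template costs at most $\kappa Y_j$, where $Y_j=8k\epsilon(j+1)^2$. For $\kappa\le1$, the inequality $\operatorname{sp}(x)\le\kappa Y$ implies $e^x\le\kappa Ye^Y$. Apply this to the first term of each floor and the second term of each cap. We obtain

$$\begin{aligned}
S&\ge\xi+\theta/\nu-C_2(j+1)^2&&\text{for floors at level }j,\\
S&\le p\xi+C_2(j+1)^2&&\text{for the cap at level }j.
\end{aligned}$$

Let $\zeta_j=\min_aw_{z_{j,a}}(s)-\xi$. The level-zero floors give $\zeta_0\ge\theta/\nu-C_2$. The cap at level $j$ gives $w_{y_j}\le-p\zeta_{j-1}+C_2(j+1)^2$. The floors at that level then give $\zeta_j\ge p\zeta_{j-1}-2C_2(j+1)^2$. Therefore

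$$\frac{\zeta_d}{p^d}\ge\frac\theta\nu-2C_2\sum_{j\ge0}\frac{(j+1)^2}{2^j}\ge1$$

for sufficiently large $\theta$. □

**Lemma D.4** (Equal gaps). *Let $\nu=1$ and $k\ge3$. There is a constant $C_*$ such that $w_z$ reaches $p^d$ by time $t$ whenever*

$$\log t\ge C_*\frac{p^{2d}+V\Lambda^2}{V^{1-1/k}}.$$

*Proof.* Take $t_0=V^2$. Lemma B.1 gives $\Lambda\le f(t_0)\le C\Lambda$ and $\|r(t_0)\|^2\le CV\Lambda^2$. By (7), Lemma D.3 applies with

$$\xi=\Lambda/k,\qquad\xi'=p\xi,\qquad\kappa=V^{1-1/k}e^{-f}.$$

It gives $\|r(t_0)-r^\circ\|^2\le CW$, where $W=p^{2d}+V\Lambda^2$.

Suppose (9) fails, so that $J\int_{t_0}^t\kappa\le CW/m$. An error probability is at most the corresponding loss. Hence

$$\dot f\le\mathcal E+J\log(1+Ze^{-f})\le\mathcal E+2JV^{1/k}\kappa.$$

Integrating and applying (8) yields $f(t)\le C\Lambda+CV^{1/k}W/m$. For large $C_*$, this contradicts $f(t)\ge\log(t/4)$. □

**Lemma D.5** (Unequal gaps). *Let $\nu>1$ and $k\ge3$. If $p^d\le cV^\omega/\Lambda$, then $w_z$ reaches $p^d$ by time one.*

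*Proof.* Use the interval $[0,1/((\nu+1)J)]$. On it, $G\le f\le G+1$, so $a_1,a_2=\Lambda+O(1)$. Apply Lemma D.3 with

$$\kappa=V^{2\omega-1},\qquad\xi=(2-2\omega)\Lambda/\nu,\qquad\xi'=2\omega\Lambda.$$

If $\nu\ge p$, then $\xi'=p\xi$. If $1<\nu<p$, then $\xi'=\nu\xi$. In both cases $\xi<\xi'\le p\xi$.

The left side of (9) is at least $cV^{2\omega}$. Its right side is at most $Cp^{2d}\Lambda^2$. So (9) holds under the hypothesis. □

### D.4 Two Near Cues

**Lemma D.6** (Additive growth). *Let $\nu=1$, $k=2$, and $d=\lfloor cV^{1/3}\rfloor$ with $c$ small. Then $w_z$ reaches $d$ by time one.*

*Proof.* Here $J=2d+1$. Set $\theta=G+14$, $\gamma=e^{-\theta}$, and $t_1=\gamma/(2J)$. On $[0,t_1]$ we have $G\le f\le G+\gamma$. By (7),

$$|a_1-(\Lambda-G)|\le2\gamma,\qquad|a_2-\Lambda|\le\gamma.$$

At a given time, all caps have the same cost function

$$h(S)=\operatorname{sp}(a_1-S)+\operatorname{sp}(S-a_2),$$

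with $a_1\le a_2$. This function is 1-Lipschitz. It attains its minimum $h_{\min}$ at $(a_1+a_2)/2$, which is within $2\gamma$ of $\Lambda-G/2$.

Define $r^\circ$ by giving each floor $S=\Lambda+\theta$ and $U=-2\theta$, and each cap $S=\Lambda-G/2$. Each floor then costs at most $4\gamma$, and each cap at most $h_{\min}+2\gamma$. All coordinates of $r^\circ$ are $O(\Lambda+d)$, so $\|r(0)-r^\circ\|^2\le Cd^3$. For small $c$, (8) gives a time $s\le t_1$ with

$$\mathcal E(r(s),s)-dh_{\min}\le4\gamma J+\frac{Cd^3J}{m\gamma}\le5\gamma J\le10\gamma(d+1).\tag{10}$$

We now bound the costs from below by linear functions. Concavity of the logarithm gives $\operatorname{sp}(x)\ge\gamma(x+\theta)$. Each floor therefore costs at least $\gamma(\Lambda-G-1+\theta-S)$. Also $h'(S)\ge0.4\ge\gamma$ for $S\ge a_2+1$. Hence $h(S)-h_{\min}\ge\gamma(S-\Lambda-2)$ for all $S$.

The sum of $S$ over floors, minus its sum over caps, telescopes to $w_z$. Consequently,

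$$\mathcal E(r(s),s)-dh_{\min}\ge\gamma\big[(d+1)(\theta-G-3)-w_z(s)\big]=\gamma\big[11(d+1)-w_z(s)\big].$$

Together with (10), this gives $w_z(s)\ge d+1$. □

### D.5 Completion of the Proofs

*Proof of Theorem 4.2 and the lower bounds in Theorems 3.1 and 3.4.* Choose $d$ and $K$ as follows.

- For $\nu=1$ and $k=2$, take $K=d$ from Lemma D.6.
- For $\nu=1$ and $k\ge3$, take the largest $K=p^d\le V^{1-1/k}/(12C_*)$.
- For $\nu>1$ and $k\ge3$, take the largest $K=p^d$ allowed by Lemma D.5.

In each case, $w_z$ reaches $K$ by time $e^{K/6}$. In the second case this follows from Lemma D.4, because $C_*K^2/V^{1-1/k}\le K/12$ and $V^{1/k}\Lambda^2=o(K)$.

Put $T=e^{K/3}$. For $t\in[\sqrt T,T]$, Lemma D.1 bounds the probability of $\mathtt A'$ by $V^3T^{-2}\le1/T$. Lemma B.1(1) bounds the training loss by $CVK^2/\sqrt T\le T^{-1/3}$. Lemma D.2 gives the statement about NTP. In particular, $T^*\ge T$. □

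*Proof of the lower bound in Theorem 3.2.* Given $t$ in the stated range, choose the largest $d$ with

$$p^{2d}\le\frac{V^{1-1/k}\log t}{2C_*}.$$

The upper limit on $t$ ensures that $d$ is small enough for Example 4.1. The lower limit ensures that Lemma D.4 applies. By Lemma D.1,

$$\max\{|w_z(t)|,|w_u(t)|\}\ge\frac{p^d-G}{2}\ge c\sqrt{V^{1-1/k}\log t}.$$

Neither $z$ nor $u$ is a full cue, so this bounds $\|w(t)-e_{\mathcal F}\log t\|_\infty$ from below. □
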